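\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sn}{\mathfrak{s}}
\newcommand{\Av}{\mathcal{A}}
\allowdisplaybreaks

\title{Minimax rates for scale-by-scale lead-lag estimation from high-frequency data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the lags in the multi-scale lead-lag model of Hayashi and Koike can be estimated. The known error bounds are larger than the sampling mesh $\tau$. We give an estimator whose error is $o_p(\tau)$ for c\`adl\`ag volatilities and $O_p(\tau^{1+\min(\gamma,1/2)})$ for volatilities of H\"older order $\gamma\neq1/2$, allowing for leverage and missing observations. This rate is minimax over moment H\"older classes. In particular, the parametric rate $\tau^{3/2}$ cannot be attained uniformly when $\gamma<1/2$. If each volatility depends on the driving Brownian motions only through its own component, we determine the minimax rate for every $\gamma\in(0,1]$. It is the larger of $\tau^{3/2}$ and $\{\tau(\log\log\tau^{-1}/\log\tau^{-1})^2\}^{1+\gamma}$.

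\medskip
\noindent\textit{Keywords}: High-frequency data; Lead-lag effect; Minimax rate; Multiscale modeling; Rough volatility.
\end{abstract}

\section{Introduction}

The returns of one asset often anticipate those of another by a short time, and this time may vary with the horizon at which the returns are measured. Hayashi and Koike \cite{HK} model this by two Brownian motions that have a separate correlation $R_j$ and a separate lag $\theta_j$ in each dyadic frequency band. The log-prices are stochastic integrals against these Brownian motions. They are observed on a grid of mesh $\tau_J$, with some values missing. For volatilities with H\"older continuous paths, Theorem 2 of \cite{HK} shows that a wavelet estimator of $\theta_j$ has error $O_p(\sqrt L\,\tau_J)$, where the filter length $L$ tends to infinity. The sequel \cite{HK2} obtains the same bound under more general non-synchronous sampling. We know of no better bound, and of no lower bound, for this model. The aim of this paper is to find the optimal rate.

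More is known when there is a single lag. Hoffmann, Rosenbaum and Yoshida \cite{HRY} estimate it for It\^o processes with an accuracy close to the mesh. For two Brownian motions with a small lag, Koike \cite{Koike} shows that the proper rate is the mesh to the power $3/2$. The same order appears in the classical theory of time delay estimation for stationary series \cite{HH,KC}. Fractional Brownian motions and point processes are treated in \cite{Chiba} and \cite{SHK}.

One might therefore expect the rate $\tau_J^{3/2}$ in the multi-scale model. We show that this is true only if the volatilities are regular enough. Variation of the volatility inside the sampling intervals can imitate a change of the lag, and below the H\"older order $1/2$ this effect determines the rate. Writing $\tau_J=2^{-J-1}$, we obtain the following minimax rates for volatilities of H\"older order $\gamma$ in $L^4$.

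\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}\hline
 & $\gamma<1/2$ & $\gamma=1/2$ & $\gamma>1/2$\\\hline
General model of \cite{HK} & $\tau_J^{1+\gamma}$ & between $\tau_J^{3/2}$ and $J\tau_J^{3/2}$ & $\tau_J^{3/2}$\\
Own leverage only & $\{\tau_J(\log J/J)^2\}^{1+\gamma}$ & $\tau_J^{3/2}$ & $\tau_J^{3/2}$\\\hline
\end{tabular}
\end{center}

The second row refers to condition [L] of Section \ref{sec:theory}. The upper bounds in the first row are attained by one estimator that does not depend on $\gamma$. Its error is still $o_p(\tau_J)$ when the H\"older assumption is dropped. A difficulty in the proofs is that the two prices need not be semimartingales in a common filtration, so the usual martingale estimates do not apply to their products.

Section \ref{sec:model} describes the model and the estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:summary} summarizes them and lists what remains open. The proofs are in Section \ref{sec:proofs}.

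\section*{Notation}

We write $\ii=\sqrt{-1}$ and $(\mathcal Fu)(\lambda)=\int u(t)e^{-\ii\lambda t}dt$. For a two-sided Brownian motion $W$ and a real $u\in L^2(\mathbb R)$ we put $W(u)=\int u\,dW$. The $L^p$-norm of a random variable is $\|\cdot\|_p$. Superscripts $1$ and $2$ on $B$, $X$ and $\sigma$ label the assets. The relation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on the fixed quantities $j,T,\pi_1,\pi_2,\chi,\gamma,H$ introduced below. We write $x\asymp y$ if $x\lesssim y\lesssim x$.

\section{Scale-by-scale lead-lag effects and their estimation}\label{sec:model}

\subsection{Model specification}

We work in the setting of \cite[Section 3]{HK}. Fix $j\in\mathbb N$, $0<\delta<T$ and $\pi_1,\pi_2\in[0,1)$. Let $\tau_J=2^{-J-1}$, and let $n=n_J$ satisfy $n\tau_J\to T$ as $J\to\infty$. Put $\Lambda_m=\{\lambda:2^m\pi<|\lambda|\le2^{m+1}\pi\}$.

Let $B=(B^1,B^2)$ be a Gaussian process whose components are two-sided standard Brownian motions. For real $u,v\in L^2(\mathbb R)$ it satisfies
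\begin{equation}\label{csd}
E[B^1(u)B^2(v)]=\frac1{2\pi}\int\mathcal Fu\,\overline{\mathcal Fv}\,f_J\,d\lambda,\qquad
f_J(\lambda)=\sum_{m=1}^{J+1}R_me^{-\ii\theta_m\lambda}1_{\Lambda_{J-m+1}}(\lambda),
\end{equation}
where $|R_m|\le1$ and $|\theta_m|<\delta$. For $\nu=1,2$ there is a filtration $(\mathcal F^\nu_t)_{t\ge0}$, satisfying the usual conditions, for which $B^\nu$ is a Brownian motion. The log-price is
\[
X^\nu_t=X^\nu_0+\int_0^t\sigma^\nu_s\,dB^\nu_s,
\]
with $\sigma^\nu$ c\`adl\`ag and $(\mathcal F^\nu_t)$-adapted. No relation between the two filtrations is assumed.

Sampling follows Lo and MacKinlay \cite{LM}. The value $X^\nu_{k\tau_J}$, $0\le k\le n$, is observed if $\delta_{\nu,k}=0$ and missing if $\delta_{\nu,k}=1$. Here $\delta_{\nu,0}=0$. The other $\delta_{\nu,k}$ are independent Bernoulli variables with means $\pi_\nu$, independent of everything else.

By a \emph{model} $P$ we mean a choice of the parameters, the probability space, the filtrations and the volatilities. All of these may depend on $J$. The strength of the signal at level $j$ is $R_j\Sigma$, where
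\[
\Sigma=\frac1{n\tau_J}\int\sigma^1_t\sigma^2_{t+\theta_j}1_{\{t,\,t+\theta_j\in[0,n\tau_J]\}}\,dt .
\]

\subsection{Construction of estimators}

For $0\le k<n$ put
\[
\xi_k=\frac{X^1_{(k+1)\tau_J}-X^1_{k\tau_J}}{\sqrt{\tau_J}},\qquad
\eta_k=\frac{X^2_{(k+1)\tau_J}-X^2_{k\tau_J}}{\sqrt{\tau_J}},\qquad
o^\nu_k=(1-\delta_{\nu,k})(1-\delta_{\nu,k+1}).
\]
For $l\in\mathbb Z$ let $\mathcal I_l=\{k\in\mathbb Z:0\le k<n,\ 0\le k+l<n\}$ and define the observable quantity
\[
\widehat c(l)=\frac1n\sum_{k\in\mathcal I_l}o^1_ko^2_{k+l}\,\xi_k\eta_{k+l}.
\]
Thus unobserved returns are replaced by zero, as in Parzen \cite{Parzen}. Unlike previous-tick interpolation, this does not shift the phase of the cross-spectrum.

Let $\mathcal K$ be the space of real functions $\kappa(x)=\int\varphi(\lambda)e^{\ii\lambda x}d\lambda$ whose symbol $\varphi$ is smooth and supported in the interior of $\Lambda_{-j}$. For $\kappa\in\mathcal K$ and $x\in\mathbb R$ set
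\[
\Gamma_\kappa(x)=\sum_{l\in\mathbb Z}\kappa(x-l)\,\widehat c(l),\qquad
\Av\kappa(x)=\int_{-1/2}^{1/2}\kappa(x+y)\,dy .
\]
Then $\Gamma_\kappa'=\Gamma_{\kappa'}$. The operator $\Av$ multiplies the symbol by $\sn(\lambda)=\sin(\lambda/2)/(\lambda/2)$. Since $\sn>0$ on $[-\pi,\pi]$, $\Av$ is a bijection of $\mathcal K$.

Fix a smooth even function $\chi\ge0$, not identically zero, supported in $\{\frac54\le2^j|\lambda|/\pi\le\frac74\}$. Let $\Phi\in\mathcal K$ be the band-limited wavelet with symbol $\chi$. Our first estimator is
\[
\widehat\theta_j=\tau_J\widehat x,\qquad\text{where $\widehat x$ is a measurable maximizer of $|\Gamma_\Phi|$ over $\mathbb R$.}
\]
For stationary series this is a generalized cross-correlation estimator \cite{HH,KC}.

Our second estimator removes most of the bias caused by rough volatility. For an integer $K\ge1$ let $U_{K-1}$ be the Chebyshev polynomial given by $U_{K-1}(\cos t)=\sin(Kt)/\sin t$. Put
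\[
D_K(z)=\Big(\frac{U_{K-1}(z)}K\Big)^6,\qquad\omega=\frac{2^{-j}\pi}{48K},\qquad z(x)=\frac{\sin(\omega x)}{\sin(\omega/2)},
\]
and
\begin{equation}\label{G}
G_K(x)=\frac{\Phi(x)}{2\Phi(1/2)}\,z(x)\,D_K(z(x))\,\{1-c_K(1-z(x)^2)\},
\end{equation}
where $c_K$ is determined by $\int_0^{1/2}G_K=0$. This makes sense because $\Phi(x)=\int\chi(\lambda)\cos(\lambda x)d\lambda>0$ for $|x|\le1/2$. The factor multiplying $\Phi$ in \eqref{G} is a trigonometric polynomial with frequencies of modulus at most $6K\omega=2^{-j}\pi/8$. Hence $G_K\in\mathcal K$. With $\kappa_K=\Av^{-1}G_K$ we define
\[
\widetilde\theta_j=\tau_J\Big(\widehat x-\frac{\Gamma_{\kappa_K}(\widehat x)}{\Gamma'_{\kappa_K}(\widehat x)}\Big),
\]
reading the ratio as $0$ if its denominator vanishes. Neither estimator uses $\pi_1$ or $\pi_2$.

\section{Asymptotic theory}\label{sec:theory}

For $\alpha>0$ put
\[
e_J(\alpha)=\begin{cases}\tau_J^\alpha&\text{if }\alpha<1/2,\\ J\tau_J^{1/2}&\text{if }\alpha=1/2,\\ \tau_J^{1/2}&\text{if }\alpha>1/2.\end{cases}
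\]
The first result is the direct counterpart of \cite[Theorem 2]{HK}.

\begin{theorem}\label{thm:fixed}
Suppose that the law of each $\sigma^\nu$ does not depend on $J$, and that $|R_j\Sigma|^{-1}=O_p(1)$. Then
\[
\widehat\theta_j-\theta_j=o_p(\tau_J).
\]
If, in addition, the paths of $\sigma^1$ and $\sigma^2$ are almost surely locally $\gamma$-H\"older continuous for some $\gamma\in(0,1]$, then
\[
\widehat\theta_j-\theta_j=O_p(\tau_Je_J(\gamma)).
\]
\end{theorem}

For fixed parameters and volatilities, the condition on $R_j\Sigma$ is the non-degeneracy assumption of \cite[Theorem 2]{HK}.

We turn to optimality. For $\gamma\in(0,1]$ and $H\ge2$, let $\mathcal P_J(\gamma,H)$ be the class of models with
\begin{equation}\label{holder}
\|\sigma^\nu_t\|_4\le H,\qquad\|\sigma^\nu_t-\sigma^\nu_s\|_4\le H|t-s|^\gamma\qquad(\nu=1,2;\ s,t\in[0,n\tau_J]).
\end{equation}
An estimator $\check\theta$ \emph{attains the rate} $v_J$ on classes $\mathcal P_J$ if, for every $c>0$,
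\[
\lim_{A\to\infty}\limsup_{J\to\infty}\sup_{P\in\mathcal P_J}P\big(|\check\theta-\theta_j|>Av_J,\ |R_j\Sigma|\ge c\big)=0 .
\]
We call $v_J$ a \emph{lower rate} if, for some $a>0$,
\[
\liminf_{J\to\infty}\inf_{\check\theta}\sup_{P\in\mathcal P_J}P\big(|\check\theta-\theta_j|>av_J,\ |R_j\Sigma|\ge\tfrac14\big)\ge\tfrac14,
\]
where the infimum is over all estimators. A lower rate that is attained is the \emph{minimax rate}.

\begin{theorem}\label{thm:general}
Let $\gamma\in(0,1]$ and $H\ge2$.

\textup{(a)} The estimator $\widehat\theta_j$ attains the rate $\tau_Je_J(\gamma)$ on $\mathcal P_J(\gamma,H)$.

\textup{(b)} The sequence $\tau_J^{1+\min(\gamma,1/2)}$ is a lower rate on $\mathcal P_J(\gamma,H)$. It is therefore the minimax rate when $\gamma\ne1/2$.

\textup{(c)} If $\gamma\le1/2$, there is $a>0$ such that, for all large $J$, the class contains a model with $\theta_j=0$ and a model with $\theta_j=a\tau_J^{1+\gamma}$ under which the data have exactly the same law.
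\end{theorem}

The example in (c) uses the freedom in the two filtrations. The next condition restricts this freedom.

\begin{itemize}
\item[{[L]}] For $\nu=1,2$, the path $(B^\nu_s)_{s\le0}$ is $\mathcal F^\nu_0$-measurable, and $\sigma^\nu$ is conditionally independent of $B^{3-\nu}$ given $B^\nu$.
\end{itemize}

Condition [L] holds whenever $\mathcal F^\nu_t$ is generated by $(B^\nu_s)_{s\le t}$ and a $\sigma$-field independent of $B$. So each asset may have an arbitrary leverage effect of its own, and the two volatilities may share exogenous factors. Let $\mathcal P^L_J(\gamma,H)$ consist of the models in $\mathcal P_J(\gamma,H)$ that satisfy [L].

\begin{theorem}\label{thm:L}
Let $\gamma\in(0,1]$ and $H\ge2$. The minimax rate on $\mathcal P^L_J(\gamma,H)$ is
\[
\max\Big\{\tau_J^{3/2},\ \Big(\tau_J\frac{(\log J)^2}{J^2}\Big)^{1+\gamma}\Big\}.
\]
For $\gamma\ge1/2$ it is attained by $\widehat\theta_j$. For $\gamma<1/2$ it is attained by $\widetilde\theta_j$ with $K=\lceil\beta J/\log J\rceil$, for any fixed $\beta$ with $0<11\beta<\min(\gamma,\frac12-\gamma)$. It is a lower rate even on the subclass with deterministic volatilities.
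\end{theorem}

\begin{rmk}
A continuous It\^o process whose initial value and coefficients are bounded in $L^4$ satisfies \eqref{holder} with $\gamma=1/2$. For such volatilities, under [L], $\widehat\theta_j$ has the rate $\tau_J^{3/2}$ with no logarithmic loss. The range $\gamma<1/2$ corresponds to rough volatility \cite{GJR}.
\end{rmk}

\begin{rmk}
For deterministic volatilities, \eqref{holder} is the ordinary H\"older condition. Theorem \ref{thm:L} thus shows that the power of $\tau_J$ in Theorem \ref{thm:fixed} cannot be raised uniformly over pathwise H\"older balls either. The lower bounds are worst-case statements, and the unfavorable volatilities depend on $J$.
\end{rmk}

\begin{rmk}
The logarithmic factor has the following origin. Proposition \ref{prop:local} reduces the problem to locating the ends of a sampling interval that carries an unknown H\"older weight. A single frequency band allows us to test this weight against functions that behave like polynomials of degree $K\asymp J/\log J$. Such polynomials resolve distances of order $K^{-2}$ at the ends of an interval. The mesh $\tau_J$ is then effectively replaced by $\tau_JK^{-2}$.
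\end{rmk}

\section{Summary}\label{sec:summary}

The lag at each fixed scale can be estimated with an error smaller than the sampling mesh. The optimal power of the mesh is $1+\min(\gamma,1/2)$, and the exact order is known in all cases but one. For $\gamma=1/2$ without [L], our upper and lower bounds differ by the factor $J$.

We have not treated levels $j$ that grow with $J$, the more general sampling schemes of \cite{HK2}, or optimal constants. The kernel $\kappa_K$ amplifies noise strongly, so the role of $\widetilde\theta_j$ is to identify the minimax rate. We make no claim about its finite sample performance.

\section{Proofs}\label{sec:proofs}

Write $\tau=\tau_J$, $\epsilon=\tau^\gamma$, $\vartheta=\theta_j/\tau$ and $q=(1-\pi_1)^2(1-\pi_2)^2$. We prove the upper bounds along an arbitrary sequence of models from the class, which gives the required uniformity. Note that $\tau^\alpha+n^{-1/2}\lesssim e_J(\alpha)$ and $e_J(2\gamma)\lesssim e_J(\gamma)$.

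From now on time is measured in units of $\tau$. That is, $\tau^{-1/2}B_{t\tau}$, $\sigma^\nu_{t\tau}$ and $\mathcal F^\nu_{t\tau}$ are renamed $B_t$, $\sigma^\nu_t$ and $\mathcal F^\nu_t$. Then
\[
\xi_k=\int_k^{k+1}\sigma^1dB^1,\qquad\eta_k=\int_k^{k+1}\sigma^2dB^2,
\]
and \eqref{holder} gives $\|\sigma^\nu_t-\sigma^\nu_s\|_4\le H\epsilon|t-s|^\gamma$ on $[0,n]$. We write $\xi^0_k,\eta^0_k$ for the increments of $B^1,B^2$ over $[k,k+1]$.

The cross-spectral density becomes $f(\lambda)=f_J(\lambda/\tau)$. It vanishes outside $[-\pi,\pi]$ and equals $R_je^{-\ii\vartheta\lambda}$ on $\Lambda_{-j}$. The real function $\rho(t)=\frac1{2\pi}\int e^{\ii\lambda t}f(\lambda)d\lambda$ satisfies $|\rho|\le1$. For compactly supported $u,v$, \eqref{csd} reads
\begin{equation}\label{rho}
E[B^1(u)B^2(v)]=\iint u(s)v(t)\rho(t-s)\,ds\,dt .
\end{equation}
In particular $r(l):=E[\xi^0_k\eta^0_{k+l}]=\iint_{[-1/2,1/2]^2}\rho(l+y'-y)\,dy\,dy'$.

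Let $\kappa\in\mathcal K$ have symbol $\varphi$. The series $\sum_l\kappa(x-l)e^{\ii l\lambda}$ is the Fourier series of $2\pi\varphi(\lambda)e^{\ii\lambda x}$ on $[-\pi,\pi]$. Integrating it against $e^{\ii\lambda y}f(\lambda)/2\pi$ gives, for all real $x,y$,
\begin{equation}\label{band}
\sum_l\kappa(x-l)\rho(l+y)=R_j\kappa(x+y-\vartheta),\qquad\text{and so}\quad
\sum_l\kappa(x-l)r(l)=R_j\Av^2\kappa(x-\vartheta).
\end{equation}
Thus the other scales drop out exactly. With $|\kappa|_*=\sup_x(1+|x|)^3|\kappa(x)|$ we also have
\begin{equation}\label{l1}
\sup_x\sum_l(1+|x-l|)\,|\kappa(x-l)|\lesssim|\kappa|_* .
\end{equation}

\subsection{Uniform approximation of the contrast}

\begin{lemma}\label{lem:basic}
Let $l\in\mathbb Z$ and $I\subset\mathcal I_l$.

\textup{(a)} $\|\sum_{k\in I}(\xi^0_k\eta^0_{k+l}-r(l))\|_4\lesssim|I|^{1/2}$.

\textup{(b)} If $(Z_k)$ is independent of $(\delta_{\nu,k})$ and $p\in\{2,4\}$, then
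\[
\Big\|\sum_{k\in I}(o^1_ko^2_{k+l}-q)Z_k\Big\|_p\lesssim|I|^{1/2}\max_k\|Z_k\|_p .
\]
\end{lemma}

\begin{proof}
(a) The matrix $C=(E[\xi^0_k\eta^0_{k'+l}])_{k,k'\in I}$ has operator norm at most $1$. The variance of the sum is therefore $|I|+\operatorname{tr}(C^2)\le2|I|$. For quadratic polynomials of Gaussian variables, the $L^4$-norm is at most a universal constant times the $L^2$-norm \cite[Chapter 5]{Janson}.

(b) Set aside the at most two terms with $k=0$ or $k+l=0$. Given $(Z_k)$, the remaining terms with $k$ of a fixed parity are independent and centered. By the Marcinkiewicz--Zygmund inequality their sum has $L^p$-norm $\lesssim\|(\sum_kZ_k^2)^{1/2}\|_p$. Minkowski's inequality completes the proof.
\end{proof}

Split $[0,n)$ into $m$ intervals with integer endpoints and lengths at most $\lceil n/m\rceil$. Let $\bar\sigma^\nu$ be $\sigma^\nu$ frozen at the left endpoint of each interval, and zero outside $[0,n)$. Put
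\[
d_{J,m}^2=\max_\nu\frac1n\int_0^n\|\sigma^\nu_t-\bar\sigma^\nu_t\|_2^2\,dt .
\]
Under \eqref{holder} we have $d_{J,m}\lesssim m^{-\gamma}$ for $m\le n$.

\begin{proposition}\label{prop:uniform}
Suppose that $\|\sigma^\nu_t\|_2\le H$ on $[0,n]$ and $\lim_{m\to\infty}\limsup_{J\to\infty}d_{J,m}=0$. Then, for each fixed $\kappa\in\mathcal K$,
\[
\sup_{x\in\mathbb R}\big|\Gamma_\kappa(x)-qR_j\Sigma\,\Av^2\kappa(x-\vartheta)\big|=o_p(1).
\]
\end{proposition}

\begin{proof}
Fix $m$. Let $\bar c(l)$ be $\widehat c(l)$ computed with $\bar\sigma^\nu$ in place of $\sigma^\nu$, and let $\bar S(x)=n^{-1}\int\bar\sigma^1_t\bar\sigma^2_{t+x}dt$. The Schwarz inequality in $k$ bounds $|\widehat c(l)-\bar c(l)|$ by a variable that does not depend on $l$. With the It\^o isometry we obtain the first of the bounds
\begin{equation}\label{freeze}
E\max_l|\widehat c(l)-\bar c(l)|\le2Hd_{J,m},\qquad E|\bar S(\vartheta)-\Sigma|\le2Hd_{J,m},
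\end{equation}
and the second follows from the Schwarz inequality in $t$.

The variable $n\{\bar c(l)-q\bar S(l)r(l)\}$ is a linear combination of at most $m^2$ sums of the form $\sum_{k\in I}(o^1_ko^2_{k+l}\xi^0_k\eta^0_{k+l}-qr(l))$, with deterministic sets $I$. The coefficients are bounded by $\sup|\bar\sigma^1|\sup|\bar\sigma^2|=O_p(1)$. By Lemma \ref{lem:basic} each sum has $L^4$-norm $\lesssim\sqrt n$. At most $2m^2n$ sums occur as $l$ varies, so their maximum is $O_p(n^{3/4})$. Hence
\[
\max_l|\bar c(l)-q\bar S(l)r(l)|=o_p(1).
\]

The function $\bar S$ is Lipschitz. Its constant is at most $n^{-1}\sup|\bar\sigma^1|$ times the total variation of $\bar\sigma^2$, which is $O_p(1/n)$. By \eqref{band}, \eqref{l1} and the boundedness of $x\Av^2\kappa(x)$, we get, uniformly in $x$,
\[
\sum_l\kappa(x-l)\bar c(l)=qR_j\bar S(x)\Av^2\kappa(x-\vartheta)+o_p(1)=qR_j\bar S(\vartheta)\Av^2\kappa(x-\vartheta)+o_p(1).
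\]
Now apply \eqref{freeze}, and let first $J\to\infty$ and then $m\to\infty$.
\end{proof}

\subsection{Expansion of the contrast at the true lag}

Throughout this subsection we assume \eqref{holder}. Put $\mathfrak e=e_J(\gamma)$ in general, and $\mathfrak e=e_J(2\gamma)$ under [L]. Our goal is the following expansion.

\begin{proposition}\label{prop:local}
There is a random function $w$ on $[-\frac12,\frac12]$ such that
\[
\|w(0)-\Sigma\|_1\lesssim\epsilon,\qquad\|w(y)-w(y')\|_1\lesssim\epsilon|y-y'|^\gamma,
\]
and, for all $\kappa\in\mathcal K$,
\[
\Big\|\Gamma_\kappa(\vartheta)-qR_j\int_{-1/2}^{1/2}w(y)\,\Av\kappa(y)\,dy\Big\|_1\lesssim|\kappa|_*\,\mathfrak e .
\]
\end{proposition}

We first compare each $\widehat c(l)$ with a double Lebesgue integral of the volatilities. In place of a joint martingale structure we use the dyadic argument behind Young's integral and the sewing lemma \cite{Young,Gub}. Below, an interval means a finite set of consecutive integers. A splitting $I=I'\cup I''$ divides an interval into a left part $I'$ and a right part $I''$.

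\begin{lemma}\label{lem:sew}
Let $\alpha\in\{\gamma,2\gamma\}$, and let $\mathcal I$ be an interval with $|\mathcal I|\le n$. Let $\Xi(I)$ be random variables indexed by the subintervals of $\mathcal I$. Suppose that $\|\Xi(\mathcal I)\|_1\lesssim\sqrt n$ and that, for every splitting,
\[
\|\Xi(I)-\Xi(I')-\Xi(I'')\|_1\lesssim(\tau|I|)^\alpha|I|^{1/2}.
\]
Then $\|\sum_{k\in\mathcal I}\Xi(\{k\})\|_1\lesssim n\,e_J(\alpha)$.
\end{lemma}

\begin{proof}
Halve $\mathcal I$ repeatedly until only singletons remain. Generation $i$ has at most $2^i$ intervals, each of length at most $\lceil n2^{-i}\rceil$. Splittings occur only while $2^i<n$. Therefore
\[
\Big\|\Xi(\mathcal I)-\sum_k\Xi(\{k\})\Big\|_1\lesssim\sqrt n\sum_{i\ge0:\,2^i<n}2^{i(1/2-\alpha)}\lesssim n\,e_J(\alpha).\qedhere
\]
\end{proof}

Fix $l$ and an interval $I\subset\mathcal I_l$. For c\`adl\`ag processes $u$ and $v$, adapted on the ranges of integration to $(\mathcal F^1_t)$ and $(\mathcal F^2_t)$ respectively, define
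\[
M_I(u,v)=\sum_{k\in I}\Big\{\int_k^{k+1}u\,dB^1\int_{k+l}^{k+l+1}v\,dB^2-\int_k^{k+1}\!\!\int_{k+l}^{k+l+1}u_sv_t\,\rho(t-s)\,dt\,ds\Big\}.
\]
This is bilinear in $(u,v)$ and additive in $I$. Put $a_I=\sigma^1_{\min I}$ and $b_I=\sigma^2_{l+\min I}$. These variables can be taken out of the respective stochastic integrals. Lemma \ref{lem:basic}(a), the It\^o isometry and $|\rho|\le1$ give
\begin{equation}\label{Mbasic}
\|M_I(1,1)\|_2\lesssim|I|^{1/2},\qquad\|M_{\{k\}}(u,v)\|_1\le2\sup_s\|u_s\|_2\,\sup_t\|v_t\|_2 .
\end{equation}
Here and in the next lemma, the suprema are over the ranges of integration.

\begin{lemma}\label{lem:lev}
Assume \textup{[L]}. If $u$ is measurable with respect to the path $\sigma^1$, then
\[
\|M_I(u,1)\|_2\lesssim|I|^{1/2}\sup_s\|u_s\|_4 .
\]
The corresponding bound holds for $M_I(1,v)$ if $v$ is measurable with respect to $\sigma^2$.
\end{lemma}

\begin{proof}
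By symmetry it suffices to treat $M_I(u,1)$. We may assume $\sup_s\|u_s\|_4\le1$. The variables $Y_k=\int_k^{k+1}u\,dB^1$ are martingale differences, and $\|Y_k\|_4\lesssim1$ by the Burkholder--Davis--Gundy inequality.

Put $h_k(s)=\int_{k+l}^{k+l+1}\rho(t-s)dt$. By \eqref{rho}, $\int h_k^2\le1$ and $E[\eta^0_{k+l}\mid B^1]=B^1(h_k)$. The residuals $\eta^\perp_k=\eta^0_{k+l}-B^1(h_k)$ form a centered Gaussian vector that is independent of $B^1$. Its covariance matrix is bounded by the identity. By [L] it is independent of $(B^1,\sigma^1)$, and hence of $(Y_k)$. Therefore
\[
E\Big(\sum_kY_k\eta^\perp_k\Big)^2\le\sum_kEY_k^2\le|I| .
\]

The rest of $M_I(u,1)$ equals
\[
\sum_k\Big\{Y_k\int_{-\infty}^{k+1}h_k\,dB^1-\int_k^{k+1}u_sh_k(s)\,ds\Big\}+\int_0^\infty\Big(\sum_{k:\,k+1<s}Y_kh_k(s)\Big)dB^1_s .
\]
The $k$-th term of the first sum is $\mathcal F^1_{k+1}$-measurable and has $L^2$-norm $\lesssim1$. It is centered given $\mathcal F^1_k$, because $\int_{-\infty}^kh_k\,dB^1$ is $\mathcal F^1_k$-measurable. So the first sum has second moment $\lesssim|I|$. By the It\^o isometry and the orthogonality of the $Y_k$, the last integral has second moment $\sum_kEY_k^2\int_{k+1}^\infty h_k^2\le|I|$.
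\end{proof}

\begin{lemma}\label{lem:M}
Uniformly in $l$, $\|M_{\mathcal I_l}(\sigma^1,\sigma^2)\|_1\lesssim n\,\mathfrak e$.
\end{lemma}

\begin{proof}
In the general case take $\Xi(I)=a_Ib_IM_I(1,1)$. Since $I$ and $I'$ have the same left endpoint,
\[
\Xi(I)-\Xi(I')-\Xi(I'')=(a_Ib_I-a_{I''}b_{I''})M_{I''}(1,1).
\]
The first factor has $L^2$-norm $\lesssim(\tau|I|)^\gamma$. By \eqref{Mbasic}, Lemma \ref{lem:sew} applies with $\alpha=\gamma$. Moreover, \eqref{Mbasic} gives $\|M_{\{k\}}(\sigma^1,\sigma^2)-\Xi(\{k\})\|_1\lesssim\epsilon$. This proves the bound $n\,e_J(\gamma)$.

Under [L] take instead
\begin{align*}
\Xi(I)&=M_I(\sigma^1,\sigma^2)-M_I(\sigma^1-a_I,\sigma^2-b_I)\\
&=b_IM_I(\sigma^1,1)+a_IM_I(1,\sigma^2)-a_Ib_IM_I(1,1).
\end{align*}
The second expression and Lemma \ref{lem:lev} give $\|\Xi(\mathcal I_l)\|_1\lesssim\sqrt n$. Put $\Delta a=a_{I''}-a_I$ and $\Delta b=b_{I''}-b_I$. The first expression gives
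\begin{align*}
\Xi(I')+\Xi(I'')-\Xi(I)={}&\Delta b\,M_{I''}(\sigma^1-a_{I''},1)+\Delta a\,M_{I''}(1,\sigma^2-b_{I''})\\
&+\Delta a\,\Delta b\,M_{I''}(1,1).
\end{align*}
By Lemma \ref{lem:lev} and H\"older's inequality, each term has $L^1$-norm $\lesssim(\tau|I|)^{2\gamma}|I|^{1/2}$. So Lemma \ref{lem:sew} applies with $\alpha=2\gamma$. Finally, \eqref{Mbasic} gives $\|M_{\{k\}}(\sigma^1,\sigma^2)-\Xi(\{k\})\|_1\lesssim\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Put $t_k=k+\frac12$. Double integrals in this proof are over $[-\frac12,\frac12]^2$. Lemma \ref{lem:basic}(b) with $p=2$ and Lemma \ref{lem:M} give $\|\widehat c(l)-q\,c(l)\|_1\lesssim\mathfrak e$ for all $l$, where
\[
c(l)=\frac1n\sum_{k\in\mathcal I_l}\iint\sigma^1_{t_k+y}\,\sigma^2_{t_{k+l}+y'}\,\rho(l+y'-y)\,dy\,dy' .
\]
Define $S_l=n^{-1}\sum_{k\in\mathcal I_l}\sigma^1_{t_k}\sigma^2_{t_{k+l}}$ and
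\[
V_{1,l}(y)=\frac1n\sum_{k\in\mathcal I_l}(\sigma^1_{t_k+y}-\sigma^1_{t_k})\sigma^2_{t_{k+l}},\qquad
V_{2,l}(y)=\frac1n\sum_{k\in\mathcal I_l}\sigma^1_{t_k}(\sigma^2_{t_{k+l}+y}-\sigma^2_{t_{k+l}}).
\]
A product of two volatility increments over times at most $1$ has $L^1$-norm $\lesssim\epsilon^2$. Hence
\begin{equation}\label{firstorder}
\Big\|c(l)-\iint\{S_l+V_{1,l}(y)+V_{2,l}(y')\}\,\rho(l+y'-y)\,dy\,dy'\Big\|_1\lesssim\epsilon^2 .
\end{equation}

Next we show that the expression in braces varies slowly with $l$. The sets $\mathcal I_l$ and $\mathcal I_{l+1}$ differ in at most one element, so
\[
\|V_{1,l+1}(y)-V_{1,l}(y)\|_1\lesssim\epsilon^2+n^{-1}.
\]
The same holds for $V_{2,l}$, as one sees by indexing the sum by $k+l$.

Up to a term with $L^1$-norm $\lesssim1$, the variable $n(S_{l+1}-S_l)$ is the sum of $\Xi(\{k\})$ over $k\in\mathcal I_l\cap\mathcal I_{l+1}$, where
\[
\Xi(I)=\sigma^1_{t_{\min I}}\sum_{k\in I}(\sigma^2_{t_{k+l+1}}-\sigma^2_{t_{k+l}}).
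\]
This sum telescopes. Consequently $\|\Xi(I)\|_1\lesssim1$ and $\|\Xi(I)-\Xi(I')-\Xi(I'')\|_1\lesssim(\tau|I|)^{2\gamma}$. Lemma \ref{lem:sew} yields $\|S_{l+1}-S_l\|_1\lesssim e_J(2\gamma)$.

Let $l_0=\lfloor\vartheta\rfloor$. By these estimates we may replace $l$ by $l_0$ inside the braces in \eqref{firstorder}, at a cost $\lesssim|l-l_0|\,\mathfrak e$. Multiply by $\kappa(\vartheta-l)$ and sum over $l$. By \eqref{band} and \eqref{l1}, $\Gamma_\kappa(\vartheta)$ equals
\[
qR_j\iint\{S_{l_0}+V_{1,l_0}(y)+V_{2,l_0}(y')\}\,\kappa(y'-y)\,dy\,dy'
\]
up to an error with $L^1$-norm $\lesssim|\kappa|_*\mathfrak e$. This is the claimed expansion with
\[
w(y)=S_{l_0}+V_{1,l_0}(-y)+V_{2,l_0}(y).
\]
The two bounds on $w$ follow from \eqref{holder}, since $w(0)=S_{l_0}$ and $n^{-1}\lesssim\epsilon$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:fixed} and \ref{thm:general}(a)}

Fix $c>0$. All stochastic orders in this subsection and the next are understood on the event $\{|R_j\Sigma|\ge c\}$.

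First assume only the hypotheses of Proposition \ref{prop:uniform}. The function
\[
\Psi(x):=\Av^2\Phi(x)=\int\chi(\lambda)\sn(\lambda)^2\cos(\lambda x)\,d\lambda
\]
vanishes at infinity and satisfies $|\Psi(x)|<\Psi(0)$ for $x\ne0$. So $\sup_{|x|\ge b}|\Psi(x)|<\Psi(0)$ for every $b>0$. Since $|\Gamma_\Phi(\widehat x)|\ge|\Gamma_\Phi(\vartheta)|$, Proposition \ref{prop:uniform} gives
\begin{equation}\label{consistent}
\widehat x-\vartheta=o_p(1).
\end{equation}

Now assume \eqref{holder}. The point $\widehat x$ is an extremum of $\Gamma_\Phi$. Hence, for some $x^*$ between $\vartheta$ and $\widehat x$,
\[
0=\Gamma_{\Phi'}(\vartheta)+\Gamma_{\Phi''}(x^*)(\widehat x-\vartheta).
\]
We have $\Psi''(0)<0$. By \eqref{consistent} and Proposition \ref{prop:uniform} for $\Phi''$, it follows that $|\Gamma_{\Phi''}(x^*)|^{-1}=O_p(1)$. As $\Av\Phi'$ is odd,
\[
\int_{-1/2}^{1/2}w\,\Av\Phi'=\int_{-1/2}^{1/2}(w-w(0))\,\Av\Phi' .
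\]
So Proposition \ref{prop:local} gives $\|\Gamma_{\Phi'}(\vartheta)\|_1\lesssim\epsilon+\mathfrak e$. Therefore
\begin{equation}\label{pilot}
\widehat x-\vartheta=O_p(\epsilon+\mathfrak e).
\end{equation}
With $\mathfrak e=e_J(\gamma)$ this proves Theorem \ref{thm:general}(a).

For Theorem \ref{thm:fixed} we localize on the interval $[0,T+1]$ of original time. Truncate the volatilities at $\pm H$. This changes the data and $\Sigma$ only on an event whose probability tends to $0$ as $H\to\infty$, uniformly in large $J$. A c\`adl\`ag path is continuous at almost every time. So dominated convergence gives $\lim_m\limsup_Jd_{J,m}=0$ for the truncated processes, and \eqref{consistent} applies. Letting $H\to\infty$ and $c\to0$ proves the first assertion.

For the second assertion, stop $\sigma^\nu$ when its $\gamma$-H\"older seminorm on $[0,t]$ first exceeds $H$, and replace it by $0$ if $|\sigma^\nu_0|>H$. The resulting processes satisfy \eqref{holder} with a larger constant. Apply \eqref{pilot} and let $H\to\infty$ and $c\to0$ again.\qed

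\subsection{Proof of the upper bound in Theorem \ref{thm:L}}

Under [L] we have $\mathfrak e=e_J(2\gamma)$. For $\gamma\ge1/2$, \eqref{pilot} gives $\widehat x-\vartheta=O_p(\tau^{1/2})$, as required. For the rest of this subsection let $\gamma<1/2$. Then \eqref{pilot} gives $\widehat x-\vartheta=O_p(\epsilon)$.

Although $G_K$ is band-limited, on $[-\frac12,\frac12]$ it concentrates within a distance of order $K^{-2}$ from the endpoints. In exchange it is large outside this interval. This is an instance of superoscillation \cite{Berry}, and $D_K$ is a kernel of Jackson type.

\begin{lemma}\label{lem:G}
The function $G_K$ is odd, and $G_K(\frac12)-G_K(-\frac12)=1$. Moreover, for a constant $C$,
\[
\int_0^{1/2}|G_K(x)|\,(\tfrac12-x)^\gamma dx\lesssim K^{-2-2\gamma},\qquad
N_K:=\max_{i=0,1,2}|\kappa_K^{(i)}|_*\le(CK)^{7K}.
\]
\end{lemma}

\begin{proof}
The first two claims hold because $\Phi$ and $D_K$ are even, $z$ is odd, and $z(\frac12)=D_K(1)=1$.

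On $[0,\frac12]$ we have $\Phi\asymp1$, and $z$ increases from $0$ to $1$ with $z'\asymp1$. Put $y=1-z^2$. Then $y\asymp\frac12-x$ and $z\,dx\asymp|dy|$. The definition of $U_{K-1}$ gives
\[
0\le D_K(z)\le\min\{1,(K^2y)^{-3}\},\qquad D_K(z)\ge(2/\pi)^6\quad\text{if }y\le K^{-2}.
\]
Consequently
\[
\int_0^{1/2}\Phi\,z\,D_K(z)\,y^a\,dx\asymp K^{-2-2a}\qquad(0\le a\le\tfrac32).
\]
Taking $a=0$ and $a=1$ shows that $c_K\asymp K^2$. Taking $a=\gamma$ and $a=1+\gamma$ then gives the integral bound.

On the whole line $|z|\lesssim K$. The polynomial $U_{K-1}$ has leading coefficient $2^{K-1}$ and all its zeros in $[-1,1]$, so $|U_{K-1}(z)|\le(2|z|+2)^{K-1}$. Write the factor multiplying $\Phi$ in \eqref{G} as $\sum_{|m|\le6K}p_me^{\ii m\omega x}$. It is bounded by $(CK)^{6K}$, and hence so is each $|p_m|$. The symbol of $\kappa_K^{(i)}$ is
\[
\frac{(\ii\lambda)^i}{\sn(\lambda)}\sum_{|m|\le6K}p_m\,\chi(\lambda-m\omega).
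\]
It is supported in $[-\pi,\pi]$, and its derivatives of order at most $3$ are $\lesssim K(CK)^{6K}$. Three integrations by parts give the bound on $N_K$.
\end{proof}

Let $K=\lceil\beta J/\log J\rceil$ and $\Gamma=\Gamma_{\kappa_K}$. Since $7<11\log2$, Lemma \ref{lem:G} gives $N_K\le\tau^{-11\beta}$ for large $J$. Also $\epsilon^2+\mathfrak e\lesssim J\epsilon\,\tau^{\min(\gamma,1/2-\gamma)}$. By the choice of $\beta$,
\begin{equation}\label{slack}
N_K(\epsilon^2+\mathfrak e)=o(\epsilon K^{-2-2\gamma}),\qquad N_K\epsilon\to0 .
\end{equation}

The integral of $G_K$ over each half of $[-\frac12,\frac12]$ is zero. Hence
\[
\int_{-1/2}^{1/2}w\,G_K=\int_0^{1/2}\{w-w(\tfrac12)\}G_K+\int_{-1/2}^0\{w-w(-\tfrac12)\}G_K .
\]
Proposition \ref{prop:local}, Lemma \ref{lem:G} and \eqref{slack} now give
\[
\Gamma(\vartheta)=O_p(\epsilon K^{-2-2\gamma}).
\]

Next, $\int_{-1/2}^{1/2}G_K'=1$ and $|G_K'|\le N_K$. Proposition \ref{prop:local} for $\kappa_K'$ and \eqref{slack} therefore give $\Gamma'(\vartheta)=qR_j\Sigma+o_p(1)$. Moreover
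\[
\max_l|\widehat c(l)|\le\frac1n\sum_k(\xi_k^2+\eta_k^2)=O_p(1),
\]
so $\sup_x|\Gamma''(x)|=O_p(N_K)$ by \eqref{l1}. Since $\widehat x-\vartheta=O_p(\epsilon)$, it follows that $\Gamma'(\widehat x)=qR_j\Sigma+o_p(1)$. Taylor's formula at $\widehat x$ and \eqref{slack} yield
\[
\frac{\widetilde\theta_j-\theta_j}\tau=\frac{\Gamma'(\widehat x)(\widehat x-\vartheta)-\Gamma(\widehat x)}{\Gamma'(\widehat x)}
=\frac{-\Gamma(\vartheta)+O_p(N_K\epsilon^2)}{\Gamma'(\widehat x)}=O_p(\epsilon K^{-2-2\gamma}).
\]
Thus $\widetilde\theta_j-\theta_j=O_p((\tau K^{-2})^{1+\gamma})$, which is the asserted rate.\qed

\subsection{Proof of the lower bound in Theorem \ref{thm:L}}\label{sec:lower}

All lower bounds compare two models. Suppose that their lags $\theta_j$ are $0$ and $h\tau$, and that the laws of the data are at total variation distance at most $1/4$. Then any estimator errs by more than $h\tau/3$ with probability at least $3/8$ under one of them. If also $R_j\Sigma\to1/2$ in probability under both, then $h\tau$ is a lower rate.

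In all our examples $X_0=0$, $\sigma^1\equiv1$, and $R_m=0$ for $m\ne j$. The missing pattern is independent of the prices, so it suffices to compare the laws of $(\xi_k,\eta_k)_{0\le k<n}$. In this subsection the volatilities are deterministic and $\mathcal F^\nu_t$ is generated by $(B^\nu_s)_{s\le t}$, so [L] holds. Put
\[
f_0=\tfrac12\,1_{\Lambda_{-j}},\qquad f_h(\lambda)=e^{-\ii h\lambda}f_0(\lambda).
\]

\begin{lemma}\label{lem:TV}
For $i=0,1$ let $Q_i$ be the law of a centered Gaussian vector $(x_k,y_k)_{0\le k<n}$. Suppose that $(x_k)$ and $(y_k)$ are each standard normal and that
\[
E[x_ky_{k+l}]=\frac1{2\pi}\int_{-\pi}^\pi e^{\ii l\lambda}\varphi_i(\lambda)\,d\lambda,\qquad|\varphi_i|\le\tfrac12 .
\]
Then the total variation distance between $Q_0$ and $Q_1$ is $\lesssim\sqrt n\,\sup|\varphi_0-\varphi_1|$.
\end{lemma}

\begin{proof}
The operator norm of a Toeplitz matrix is at most the supremum norm of its symbol. So the covariance matrices $C_0,C_1$ have spectra in $[\frac12,\frac32]$. The eigenvalues $\mu_m$ of $C_1^{-1}C_0$ lie in $[\frac13,3]$ and satisfy $|\mu_m-1|\le2\sup|\varphi_0-\varphi_1|$. The Kullback--Leibler divergence is
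\[
\frac12\sum_m(\mu_m-1-\log\mu_m)\lesssim n\sup|\varphi_0-\varphi_1|^2 .
\]
Pinsker's inequality completes the proof.
\end{proof}

First take $\sigma^2\equiv1$, with $f=f_0$ in one model and $f=f_h$ in the other. The symbols are $\sn^2f_0$ and $\sn^2f_h$, which differ by at most $\pi h$. Choose $h$ to be a small multiple of $n^{-1/2}$. Lemma \ref{lem:TV} shows that $\tau^{3/2}$ is a lower rate for every $\gamma$.

Now let $\gamma<1/2$. We construct a periodic volatility whose first moments on a sampling interval equal those of a shifted interval. Matching moments by duality is a standard device for lower bounds; see for example \cite{LNS}.

We use the inequalities of Markov and Chebyshev \cite{DL}. Let $P$ be a real polynomial of degree at most $d$, and let $\|P\|=\max_{|y|\le1/2}|P(y)|$. Then
\begin{equation}\label{poly}
|P'(y)|\le2d^2\|P\|\quad(|y|\le\tfrac12),\qquad
|P(y)|\le\|P\|\cosh(d\operatorname{arcosh}|2y|)\quad(|y|\ge\tfrac12).
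\end{equation}
Let $\mathcal B$ be the set of functions $g$ on $[-\frac12,\frac12]$ with $g(\pm\frac12)=0$ and $|g(y)-g(y')|\le\epsilon|y-y'|^\gamma$.

\begin{lemma}\label{lem:moment}
There is a constant $c_1\in(0,1)$ with the following property. For every $d\ge1$ and $h=c_1\epsilon d^{-2-2\gamma}$ there is $g\in\mathcal B$ such that, for all polynomials $P$ of degree at most $d$,
\[
\int_{-1/2}^{1/2}(1+g(y))P(y)\,dy=\int_{-1/2}^{1/2}P(y-h)\,dy .
\]
\end{lemma}

\begin{proof}
Put $\ell(P)=\int_{-1/2}^{1/2}\{P(y-h)-P(y)\}dy$. This is a difference of two integrals over intervals of length $h$. We have $h\le d^{-2}$ and $\operatorname{arcosh}(1+2h)\le2\sqrt h$. So \eqref{poly} gives
\[
|\ell(P)|\le2e^2h\|P\| .
\]

Again by \eqref{poly}, there is a segment $A\subset[-\frac12,\frac12]$ of length $1/(4d^2)$ on which $P$ has constant sign and $|P|\ge\|P\|/2$. Both functions $\pm\epsilon\operatorname{dist}(\cdot,\mathbb R\setminus A)^\gamma$ belong to $\mathcal B$. Hence
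\[
\sup_{g\in\mathcal B}\int gP\gtrsim\epsilon\,d^{-2-2\gamma}\|P\| .
\]

For small $c_1$ we thus have $\ell(P)\le\sup_{g\in\mathcal B}\int gP$ for every $P$. The functionals $P\mapsto\int gP$ with $g\in\mathcal B$ form a convex subset of a finite-dimensional space. This subset is compact by the Arzel\`a--Ascoli theorem. By the separation theorem it contains $\ell$.
\end{proof}

Take $d=\lceil J/\log J\rceil$, and let $g$ and $h$ be as in Lemma \ref{lem:moment}. Put
\[
\mathfrak t(\lambda)=\int_{-1/2}^{1/2}(1+g(y))e^{\ii\lambda y}dy,\qquad
a=\Big(\int_{-1/2}^{1/2}(1+g)^2\Big)^{1/2}.
\]
Since $\int g=0$ and $|g|\le1$, we have $1\le a\le\sqrt2$. Also $|\mathfrak t|\le a$. Apply the lemma to the Taylor polynomial of degree $d$ of $y\mapsto e^{\ii\lambda y}$. For $|\lambda|\le\pi$ and large $J$ this gives
\begin{equation}\label{match}
|\mathfrak t(\lambda)-\sn(\lambda)e^{-\ii h\lambda}|\le\frac{3\pi^{d+1}}{(d+1)!}=e^{-J(1+o(1))}\le\tau .
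\end{equation}

Consider the two models
\[
f=f_0,\quad\sigma^2_t=1+g(t-\lfloor t\rfloor-\tfrac12)\qquad\text{and}\qquad f=f_h/a,\quad\sigma^2\equiv a .
\]
The periodic extension of $g$ has H\"older constant at most $2\epsilon$, so both models belong to $\mathcal P^L_J(\gamma,H)$. Their lags are $0$ and $h\tau$, and $R_j\Sigma\to1/2$ in both.

By \eqref{rho}, the vector $(\xi_k,\eta_k/a)$ has the form in Lemma \ref{lem:TV} in each model. The symbols are $f_0\,\sn\,\mathfrak t/a$ and $f_h\,\sn^2/a$. By \eqref{match}, the total variation distance is $\lesssim\sqrt n\,\tau\to0$. Since $h\tau\asymp\{\tau(\log J/J)^2\}^{1+\gamma}$, the proof is complete.\qed

\subsection{Proof of Theorem \ref{thm:general}(b) and (c)}

We show that a small perturbation of the volatility can add a prescribed Gaussian variable, independent of $B^2$, to each return of the second asset. The tool is a regular integrand whose stochastic integral is a random sign. The martingale used below is a time change of the classical filter for a Brownian motion with unknown drift $\pm1$.

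\begin{lemma}\label{lem:sign}
Let $W$ be a Brownian motion. There is a continuous process $(\phi_t)_{0\le t\le1}$, adapted to $W$, such that
\[
\phi_0=\phi_1=0,\qquad\|\phi_t-\phi_s\|_4\lesssim|t-s|^{1/2},\qquad\int_0^1\phi\,dW\in\{-1,1\}\ \text{a.s.}
\]
\end{lemma}

\begin{proof}
Put $a(t)=t/(1-t)$. On $[0,1)$ let $Z$ be the strong solution of
\[
dZ_t=a(t)(1-Z_t^2)_+\,dW_t,\qquad Z_0=0,
\]
and let $Y=1-Z^2$. Then $dY=Y\{-2aZ1_{\{Y>0\}}dW-a^2Y_+dt\}$. So $Y$ is a stochastic exponential, and $0<Y\le1$. Using $Y+Z^2=1$, It\^o's formula gives
\[
dY^{1/2}=-aZY^{1/2}dW-\tfrac12a^2Y^{1/2}dt .
\]
Hence
\[
EY_t^4\le EY_t^{1/2}=\exp\Big(-\frac12\int_0^ta(s)^2ds\Big),
\]
which tends to $0$ faster than any power of $1-t$ as $t\to1$.

Set $\phi=aY$. Then $d\phi=(a'Y-a^3Y^2)dt-2a^2ZY\,dW$, and both coefficients are bounded in $L^4$ on $[0,1)$. Thus $\phi$ extends continuously to $t=1$, and the increment bound follows from the Burkholder--Davis--Gundy inequality. Since $\|\phi_t\|_4\to0$ as $t\to1$, we have $\phi_1=0$. Finally $Z_t=\int_0^t\phi\,dW$, and $Z_t^2\to1$ in probability as $t\to1$.
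\end{proof}

Let $\gamma\le1/2$. Put $\mu=c_2\epsilon$, where $c_2\in(0,\frac15]$ is chosen below, and
\[
b=\sqrt{1-\mu^2},\qquad h=\mu/4,\qquad f_*=(f_h-bf_0)/\mu .
\]
Then $|f_*|\le(\pi h+\mu^2)/(2\mu)\le\frac12$.

We construct $B$ by Fourier multipliers, as in \cite[Proposition 2]{HK}, but with one additional Brownian motion. Let $B^2,V,V'$ be independent two-sided Brownian motions. Let $\mathsf F_0,\mathsf F_*,\mathsf G$ be the multipliers on $L^2(\mathbb R)$ with symbols $f_0$, $f_*$ and $(1-|f_0|^2-|f_*|^2)^{1/2}$. These symbols are Hermitian, so the multipliers preserve real functions. By Parseval's identity,
\[
B^1(u)=B^2(\mathsf F_0u)+V(\mathsf F_*u)+V'(\mathsf Gu)
\]
defines a Brownian motion, and $(B^1,B^2)$ has cross-spectral density $f_0$. So this pair has lag $\theta_j=0$. The process $B^*=bB^2+\mu V$ is also a Brownian motion. The pair $(B^1,B^*)$ has cross-spectral density $bf_0+\mu f_*=f_h$, that is, lag $h\tau$.

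For $k\ge0$ let $\phi^{(k)}$ be the process of Lemma \ref{lem:sign} built from $(B^2_{k+t}-B^2_k)_{0\le t\le1}$. Let $s_k\in\{-1,1\}$ be its stochastic integral, and put
\[
\zeta_k=s_k(V_{k+1}-V_k).
\]
Given $B^2$, the $\zeta_k$ are independent standard normal variables. Hence the sequence $(\zeta_k)$ is independent of $B^2$. It follows that $B^2$ is a Brownian motion for the filtration $(\mathcal F^2_t)$ generated by $(B^2_s)_{s\le t}$ and the whole sequence $(\zeta_k)$. Let $(\mathcal F^1_t)$ be the natural filtration of $B^1$. Define $\sigma^1\equiv1$ and
\[
\sigma^2_t=b+\mu\,\zeta_k\,\phi^{(k)}_{t-k}\qquad(k\le t\le k+1).
\]
This process is continuous and adapted. Since $\phi^{(k)}$ vanishes at $0$ and $1$,
\[
\|\sigma^2_t-1\|_4\lesssim\mu,\qquad
\|\sigma^2_t-\sigma^2_s\|_4\lesssim\mu\min(|t-s|,1)^{1/2}\le c_2\epsilon|t-s|^\gamma .
\]
For small $c_2$ the model therefore belongs to $\mathcal P_J(\gamma,H)$, and $R_j\Sigma\to1/2$ in $L^1$.

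The returns of the second asset in this model are
\[
\eta_k=b(B^2_{k+1}-B^2_k)+\mu\zeta_ks_k=B^*_{k+1}-B^*_k .
\]
So the data are exactly those generated by $(B^1,B^*)$ with unit volatilities. The latter is a model in the class with $\theta_j=h\tau=c_2\tau^{1+\gamma}/4$ and $R_j\Sigma\to1/2$. This proves (c), and shows that $\tau^{1+\gamma}$ is a lower rate for $\gamma\le1/2$. Together with the lower rate $\tau^{3/2}$ from Section \ref{sec:lower}, this proves (b).\qed

\begin{thebibliography}{99}
\small

\bibitem{Berry} M. V. Berry (1994). Faster than Fourier. In \emph{Quantum Coherence and Reality}, World Scientific, 55--65.

\bibitem{Chiba} K. Chiba (2017). Estimation of the lead-lag parameter between two stochastic processes driven by fractional Brownian motions. arXiv:1705.10466.

\bibitem{DL} R. A. DeVore and G. G. Lorentz (1993). \emph{Constructive Approximation}. Springer.

\bibitem{GJR} J. Gatheral, T. Jaisson and M. Rosenbaum (2018). Volatility is rough. \emph{Quant. Finance} 18, 933--949.

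\bibitem{Gub} M. Gubinelli (2004). Controlling rough paths. \emph{J. Funct. Anal.} 216, 86--140.

\bibitem{HH} B. V. Hamon and E. J. Hannan (1974). Spectral estimation of time delay for dispersive and non-dispersive systems. \emph{Appl. Statist.} 23, 134--142.

\bibitem{HK} T. Hayashi and Y. Koike (2016). Wavelet-based methods for high-frequency lead-lag analysis. arXiv:1612.01232.

\bibitem{HK2} T. Hayashi and Y. Koike (2017). Multi-scale analysis of lead-lag relationships in high-frequency financial markets. arXiv:1708.03992.

\bibitem{HRY} M. Hoffmann, M. Rosenbaum and N. Yoshida (2013). Estimation of the lead-lag parameter from non-synchronous data. \emph{Bernoulli} 19, 426--461.

\bibitem{Janson} S. Janson (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem{KC} C. H. Knapp and G. C. Carter (1976). The generalized correlation method for estimation of time delay. \emph{IEEE Trans. Acoust. Speech Signal Process.} 24, 320--327.

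\bibitem{Koike} Y. Koike (2016). On the asymptotic structure of Brownian motions with a small lead-lag effect. arXiv:1601.03614.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem{LM} A. W. Lo and A. C. MacKinlay (1990). An econometric analysis of nonsynchronous trading. \emph{J. Econometrics} 45, 181--211.

\bibitem{Parzen} E. Parzen (1963). On spectral analysis with missing observations and amplitude modulation. \emph{Sankhy\=a Ser. A} 25, 383--392.

\bibitem{SHK} T. Shiotani, T. Hayashi and Y. Koike (2026). On lead-lag estimation of non-synchronously observed point processes. arXiv:2601.01871.

\bibitem{Young} L. C. Young (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 251--282.

\end{thebibliography}

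\end{document}
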